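# THE WEIERSTRASS-TYPE CONDITION IN THE PLANE WITHOUT REGULARITY OF THE FIELD

Claude

*Autonomous unpublished manuscript*

## Introduction

The aim of this paper is to decide when the field theory of optimal control needs no regularity of the field. Consider a family of extremals which is *synchronized*: all members passing through a point x have the same remaining cost J(x). Young [18] proved that such a family is optimal if it is a concourse of flights, that is, if it is assembled from C¹ sprays by means of descriptive mappings and a repairable decomposition. Nowakowski [11] and Susłowska [16] carried this theory over to Bolza problems. The parallel theory of regular synthesis, begun by Boltyanskii [3], led to the theorem of Piccoli and Sussmann [13], which is the closest earlier result. It holds in every dimension and needs only weak continuity of J, but outside a thin set the extremals must be weakly differentiable with respect to the initial point. Verification theorems such as [6] assume instead a Hamilton–Jacobi inequality for J. In the plane, regular syntheses have been constructed for analytic and for generic single-input systems [17], [12], [4].

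We show that in the plane no such regularity has to be checked. We assume that the data are C¹ in the state, the control set is compact, and the target consists of countably many points and C¹ arcs. We also assume that the relaxed system cannot stand still at zero cost, which is true if the running cost is positive or if one coordinate is the time. Suppose that J is continuous. Then the Hilbert integral, whenever it exists, is exact along regular C¹ curves which avoid the target and are covered by normal extremals (Theorem 5.1). If normal extremals cover the interior of the field up to a set of σ-finite length, then no trajectory running in that interior costs less than J (Theorem 6.1). The extremals may cross, branch, chatter or be singular, and they need not depend even measurably on the initial point. For the free-endpoint Bolza problem with one state variable, continuity of J is necessary and sufficient for optimality (Corollary 6.2).

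The restriction on the dimension is sharp. We construct a C^∞ Bolza problem with two state variables and the time, and a continuous feedback, smooth except at one point, which generates normal extremals with continuous cost and is not optimal (Theorem 7.1).

The proof never differentiates the family. Synchronization lets us order any finite set of nearby extremals by cutting and pasting. The error in Hilbert's formula for two neighbours is then small relative to the area between them, and these areas have a bounded sum. Comparison of planar trajectories through an enclosed area goes back to Miele [10]. Strips between characteristics are used in a related way for continuous solutions of scalar balance laws in [1]. The counterexample uses Plykin's attractor [14] and a Lagrangian of Mañé's type. Its mechanism, exponential stretching, also underlies the non-isotropic invariant manifolds of Arnaud and Féjoz [2].

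## 1. Preliminary notes and assumptions

Let U be a compact metric space and S ⊂ ℝⁿ a closed set, the target. Let f : ℝⁿ × U → ℝⁿ, f⁰ : ℝⁿ × U → ℝ and l : S → ℝ. The following hypotheses are assumed throughout.

**H1.** The functions f, f⁰, f_x, f⁰_x are continuous.

**H2.** S is a countable union of embedded C¹ submanifolds of dimension less than n, called *pieces*, and l is C¹ on each of them. For n = 2 the pieces are points and open arcs.

**H3.** For every x, the convex hull of {(f(x,u), f⁰(x,u)) : u ∈ U} does not contain the origin.

Hypothesis H3 holds if f⁰ > 0, and also if one component of f equals 1.

DEFINITION 1.1. An *admissible pair* consists of a measurable u : [0,T] → U, T > 0, and a solution of ẋ = f(x,u) with x(t) ∉ S for t < T and x(T) ∈ S. Its cost is

$$I(x,u)=l(x(T))+\int_0^T f^0(x(t),u(t))\,dt .$$

Put H(x,y,u) = y f(x,u) − f⁰(x,u).

DEFINITION 1.2. An admissible pair is a *line of flight*, or normal extremal, if there is an absolutely continuous conjugate function y such that

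$$\dot y=-H_x(x,y,u),\qquad H(x,y,u)=\max_{v\in U}H(x,y,v)=0\quad\text{a.e.}, \tag{1.1}$$

and, for some piece containing x(T),

$$y(T)+dl=0\quad\text{on the tangent space of that piece at }x(T). \tag{1.2}$$

By continuity, max_v H(x(t),y(t),v) = 0 for every t.

DEFINITION 1.3. Let D be the set covered by the trajectories of a family of admissible pairs. The family is *synchronized* if there is a function J : D → ℝ such that along every member

$$J(x(t))=l(x(T))+\int_t^T f^0(x(\tau),u(\tau))\,d\tau,\qquad 0\le t\le T. \tag{1.3}$$

We fix a synchronized family and add to it all final arcs (*tails*) of its members. This changes neither D nor J. For x ∈ D∖S, let Y(x) be the set of initial values of the conjugate functions of the lines of flight of the family that start at x. Put

$$E=\{x\in D\setminus S: Y(x)=\emptyset\},\qquad G=(\operatorname{int}D)\setminus S .$$

Members passing through E need not satisfy the maximum principle in any form.

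## 2. Tube of flights

In Sections 2–6 we take n = 2. Let ξ : [a,b] → D∖S be a C¹ curve with ξ′ ≠ 0 such that J∘ξ is continuous. Let g : [a,b] → (−∞,+∞] be lower semicontinuous and integrable, and put

$$\varphi(\theta)=J(\xi(\theta))+\int_a^\theta g .$$

Our goal, reached in Section 5, is to prove that φ is nondecreasing when enough lines of the following kind exist.

DEFINITION 2.1. A *test line* is a line of flight of the family, taken together with a conjugate function y, a piece for which (1.2) holds, and a parameter θ ∈ (a,b) such that x(0) = ξ(θ) and y(0)ξ′(θ) < g(θ).

For each piece, we give the test lines the topology induced by the map that assigns to a line the element (θ, x(T·), y(T·)) of ℝ × C([0,1]; ℝ⁴). We then take the disjoint union over the pieces. This topology has a countable base.

LEMMA 2.1. *Every test line has an open neighbourhood 𝒩 with the following property. There are a closed rectangle Q, with coordinates (s,z), and a smooth local diffeomorphism of a neighbourhood of Q into the plane, through which all lines of 𝒩 lift to Q. For the lifted lines and data, with f = (fˢ, fᶻ), the following statements hold.*

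(a) *All values (x(t),y(t)) lie in a compact set Z ⊂ Q × ℝ². On Z we have max_u H = 0, and every maximizing u satisfies fˢ(x,u) ≥ c, where c > 0 is a constant.*

(b) *All lines end on a C¹ graph z = z⁺(s), s ∈ I⁺, which is a lift of part of their common piece. The interval I⁺ is compact and may be a point.*

(c) *The parameters of all lines lie in an open interval Θ. The lines start on a lift of ξ|Θ which is a Lipschitz C¹ graph z = z⁻(s) over an interval lying strictly to the left of I⁺. On this lift, s is a monotone bi-Lipschitz function of θ.*

(d) *Let θ, θ′ ∈ Θ. If a line starts at ξ(θ) and passes through ξ(θ′), then*

$$(\varphi(\theta')-\varphi(\theta))(\theta'-\theta)\ge0. \tag{2.1}$$

*If a line passes through ξ(θ) with conjugate vector y, and θ′ > θ, then*

$$\varphi(\theta')-\varphi(\theta)\ge J(\xi(\theta'))-J(\xi(\theta))+y\,(\xi(\theta')-\xi(\theta)). \tag{2.2}$$

Proof. Let (x₀,y₀), defined on [0,T₀], be the given line, with parameter θ₀. The sets M(t) = {u : H(x₀(t),y₀(t),u) = 0} have a compact graph. On M(t) we have f⁰ = y₀f, so H3 shows that 0 is not in the convex hull of f(x₀(t),M(t)). Separation and a partition of unity give a smooth unit vector ν(t), defined near [0,T₀], with ν(t)f(x₀(t),u) > 0 for u ∈ M(t). After a small perturbation, ν(0) is not orthogonal to ξ′(θ₀), and ν(T₀) is not orthogonal to the terminal piece if that piece is an arc.

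By compactness there are c₀, ρ > 0 such that

$$\nu(s)f(x,u)\ge c_0 \tag{2.3}$$

whenever H(x,y,u) = 0 and (s,x,y) is within ρ of some (t,x₀(t),y₀(t)).

Extend x₀ linearly beyond its ends, with velocities given by controls in M(0) and M(T₀), and let x̄ be a fine mollification. Then νx̄′ ≥ c₀ on [−ρ/2, T₀+ρ/2], and x̄′ is bounded independently of the mollification. Choose r > 0 with r max|ν′| ≤ c₀/2, and put

$$\Psi(s,z)=\bar x(s)+z\,\nu(s)^\perp,\qquad Q=[-\rho/2,T_0+\rho/2]\times[-r,r].$$

Since νΨ_s ≥ c₀/2 on Q, the map Ψ is a local diffeomorphism.

The function s ↦ ν(s)(x₀(t) − x̄(s)) has derivative at most −c₀/2 on an interval about t whose length does not depend on the mollification. Its value at s = t is as small as we please. It therefore has a unique zero near t, depending continuously on t. This lifts x₀ to the interior of Q, with s close to t. Uniformly nearby curves have nearby lifts. The maximum principle is invariant under smooth changes of coordinates, and fˢ = νf/(νΨ_s). Hence (2.3) gives (a), with Z the closure of the set of values of sufficiently nearby lines.

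Statements (b) and (c) follow, for small 𝒩 and Θ, from the choice of ν(0) and ν(T₀), since s increases strictly along x₀.

By (a), along all these lines x and y are uniformly Lipschitz functions of s. By (1.1) and (1.3), two points x₁, x₂ of one line satisfy

$$J(x_1)-J(x_2)=\int_{x_1}^{x_2}y\,dx=y_1(x_2-x_1)+O(|x_2-x_1|^2). \tag{2.4}$$

Choose m with y₀(0)ξ′(θ₀) < m < g(θ₀), and take Θ so small that g > m on it. As Θ and 𝒩 shrink, the quotients y(ξ(θ′) − ξ(θ))/(θ′ − θ), for the conjugate vectors y at points of the lifted curve, tend uniformly to y₀(0)ξ′(θ₀). This gives (2.2) and, together with (2.4), gives (2.1). ∎

## 3. Auxiliary lemmas

In Sections 3 and 4 we work in one such tube. We write x = (s,z) and y = (q,p). The letter C denotes constants depending only on the tube.

Take a smooth positive function χ with χ(τ) = τ for τ ≥ c/2, and put

$$F=f^z/\chi(f^s),\qquad L=f^0/\chi(f^s),\qquad h=H/\chi(f^s).$$

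Then h ≤ 0 on Z × U, and h = q + pF − L wherever fˢ ≥ c/2. With s as the independent variable, a line of 𝒩 has running cost L and satisfies

$$z'=F(x,u),\qquad p'=-h_z(x,y,u),\qquad h(x,y,u)=0\quad\text{a.e.} \tag{3.1}$$

The difficulty is that nearby lines may use quite different controls. The next two lemmas show that, among the maximizing controls, h_z is nearly an affine function of F. For (x,y) ∈ Z put

$$K(x,y)=\operatorname{conv}\{(F(x,u),h_z(x,y,u)) : h(x,y,u)=0\}\subset\mathbb R^2 .$$

For ε > 0, let B_ε be the set of x ∈ Q such that some K(x,y) contains points (v,w) and (v,w′) with w − w′ ≥ ε.

LEMMA 3.1. *The set B_ε is compact and has area zero.*

Proof. Compactness follows from that of the graph of K. Fix s, and consider all tuples (z,q,p,v,w,w′) occurring in the definition of B_ε. Divide them into finitely many groups, in each of which w varies by at most ε/2, while z and p vary by at most a small number η.

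Take two tuples of one group with z₁ < z₂, and write δz = z₂ − z₁, and so on. If u is maximizing at (x₁,y₁) and η is small enough, then

$$0\ge h(x_2,y_2,u)\ge \delta q+F(x_1,u)\,\delta p+h_z(x_1,y_1,u)\,\delta z-\tfrac{\varepsilon}{8}\,\delta z .$$

Taking convex combinations, and then repeating the argument with the tuples exchanged, we obtain

$$\delta q+v_1\delta p+w_1\delta z\le\tfrac\varepsilon8\delta z,\qquad -\delta q-v_2\delta p-w_2'\delta z\le\tfrac\varepsilon8\delta z .$$

Since w₁ − w₂′ ≥ ε/2, addition gives

$$\varepsilon\,\delta z\le4\,\delta v\,\delta p\le(\delta v+\delta p)^2 .$$

Divide the bounded range of v + p into N intervals of length C/N. The values of z in the group are then covered by N sets of diameter at most C²/(εN²). So they form a null set, and Fubini's theorem completes the proof. ∎

The passage to v + p is Minty's device from the theory of monotone maps. The gluing in the next proof is the usual construction of an approximate selection.

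LEMMA 3.2. *For every ε > 0 there are a continuous function ψ > ε on Q with ∬_Q ψ ≤ Cε, a smooth function k(x,y), and a constant Λ ≥ 0, such that*

$$\big|h_z(x,y,\tilde u)-h_z(x,y,u)-k(x,y)\big(F(x,\tilde u)-F(x,u)\big)\big|\le\psi(x)-\Lambda h(x,y,\tilde u) \tag{3.2}$$

*whenever (x,y) ∈ Z, h(x,y,u) = 0 and ũ ∈ U.*

Proof. By Lemma 3.1 we can choose ψ as stated and such that ψ > 2 max_{Z×U}|h_z| on B_ε.

We claim that at each (x,y) ∈ Z some number k makes the left side of (3.2) strictly less than ψ(x) for all pairs of maximizing controls. If x ∈ B_ε, take k = 0. Otherwise (0,ε) lies outside the compact, convex, symmetric set K(x,y) − K(x,y). Hence there are α, β with αv + βw < βε on that set. The origin belongs to the set, so β > 0. With k = −α/β, symmetry gives |w − kv| < ε there. This proves the claim.

Since the maximizing controls have a compact graph, the same k works near (x,y) in Z. The condition is convex in k, so a partition of unity gives a smooth function k that works on all of Z.

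Finally, consider the quadruples (x,y,u,ũ) allowed in the lemma for which the left side of (3.2) is at least ψ(x). They form a compact set on which h(x,y,ũ) < 0. Therefore (3.2) holds for large Λ. ∎

A *broken line* is a continuous concatenation of finitely many arcs of lines of 𝒩. By synchronization, the decrease of J along a broken line equals its running cost. For a point x of a line, with conjugate vector y, and a point x̃ of a broken line, put

$$\Delta=J(\tilde x)-J(x)+y(\tilde x-x).$$

LEMMA 3.3. *Let x and x̃ move forward, along a line and a broken line respectively, from x₁, x̃₁ to x₂, x̃₂. Either point may stay in place. Let Δ₁ and Δ₂ be the corresponding values of Δ.*

(a) *If the four points form a set of diameter d, then Δ₁ ≥ Δ₂ − Cd².*

(b) *For every ε > 0 there are η > 0 and C_ε with the following property. Suppose that both arcs are graphs over [α,β], and that δ = z̃ − z satisfies |δ| ≤ η. If R is the region between the arcs, then*

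$$\Delta_1\ge\Delta_2-C_\varepsilon\big(\delta(\alpha)^2+\delta(\beta)^2\big)-2\iint_R\psi . \tag{3.3}$$

Proof. (a) The broken arc lasts a time at most Cd and stays within Cd of x₁. Since H(x₁,y₁,·) ≤ 0, we have

$$J(\tilde x_1)-J(\tilde x_2)\ge y_1(\tilde x_2-\tilde x_1)-Cd^2 .$$

Together with (2.4), this gives Δ₁ − Δ₂ ≥ (y₁ − y₂)(x̃₂ − x₂) − Cd². It remains to note that |y₁ − y₂| ≤ Cd.

(b) Let both points move with the common parameter s, and let u, ũ be their controls. Below, o(1) tends to zero uniformly as η → 0 with ε fixed. By (3.1),

$$\begin{aligned}-\Delta'&=L(\tilde x,\tilde u)-L(x,u)-(p\delta)'=-h(\tilde x,y,\tilde u)+h_z(x,y,u)\,\delta\\ &=e-\big(h_z(x,y,\tilde u)-h_z(x,y,u)\big)\delta+o(1)|\delta|,\end{aligned}$$

where e = −h(x,y,ũ) ≥ 0 is the Weierstrass excess. Now F(x,ũ) − F(x,u) = δ′ + O(|δ|), and k(x(s),y(s)) is Lipschitz, with a constant depending only on ε and the tube. Thus (3.2) yields

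$$-\Delta'\ge e(1-\Lambda\eta)-\tfrac12(k\delta^2)'-(\psi(x)+o(1))|\delta| .$$

For small η the first term is nonnegative. Also, (ψ(x) + o(1))|δ| is then at most twice the integral of ψ over the vertical segment between x and x̃. Integration gives (3.3). ∎

## 4. Ordering of flights

Fix [a′,b′] ⊂ Θ, and let I⁻ be the corresponding interval of values of s. Let P↑ be the set of θ ∈ [a′,b′] such that a tail of some line of 𝒩 starts at ξ(θ) and satisfies z ≥ z⁻ over the rest of I⁻. Define P↓ in the same way with z ≤ z⁻.

LEMMA 4.1. *For every ε > 0 there is an integer M with the following property. For any N, and any θ₁ < … < θ_N lying all in P↑ or all in P↓, we can omit at most M indices i so that the remaining ones satisfy*

$$\sum_i\max\{\varphi(\theta_i)-\varphi(\theta_{i+1}),0\}\le C\varepsilon. \tag{4.1}$$

Proof. The two cases are symmetric, and we treat P↑. Let the tail starting at ξ(θ_i) be the graph of γ_i over [σ_i,τ_i]. Extend γ_i to [min I⁻, max I⁺], by z⁻ on the left and by z⁺ on the right. These functions have a common Lipschitz constant and agree at the right end.

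Put Γ_N = γ_N. Given Γ_{i+1}, let α_i = max(σ_i,σ_{i+1}), and let β_i be the first s ≥ α_i at which γ_i = Γ_{i+1}. Define

$$\Gamma_i=\gamma_i\ \text{ for } s\le\beta_i,\qquad \Gamma_i=\Gamma_{i+1}\ \text{ for } s\ge\beta_i .$$

If the σ_i increase with i, then Γ_{i+1} = z⁻ ≤ γ_i up to α_i, so Γ_{i+1} ≤ Γ_i everywhere. If they decrease, then γ_i = z⁻ ≤ Γ_{i+1} up to α_i, so Γ_i ≤ Γ_{i+1} everywhere. In both cases the Γ_i are ordered. The regions R_i between Γ_i and Γ_{i+1} are therefore disjoint up to null sets.

By descending induction, Γ_i is a broken line from σ_i to some τ̃_i ∈ I⁺, avoids the target before τ̃_i, and equals z⁺ afterwards. Indeed, one of the following two cases occurs.

(A) β_i ≤ min(τ_i, τ̃_{i+1}). The two trajectories actually meet, and τ̃_i = τ̃_{i+1}. Put d_i = 0.

(B) One trajectory ends before they meet. The other avoids the target until its own end, so β_i = max(τ_i, τ̃_{i+1}). Then Γ_i = γ_i and τ̃_i = τ_i. Put d_i = |τ_i − τ̃_{i+1}|.

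In case (B), for s strictly between τ_i and τ̃_{i+1}, exactly one of Γ_i(s), Γ_{i+1}(s) equals z⁺(s). By the ordering, this happens for at most two indices at any given s. Hence Σd_i ≤ 2|I⁺|.

Let η be small, depending only on ε and the tube. Omit the indices for which one of the numbers

$$\max|\Gamma_i-\Gamma_{i+1}|,\qquad d_i,\qquad\theta_{i+1}-\theta_i$$

exceeds η. If the first exceeds η, the Lipschitz bound gives a positive lower bound, depending on η, for the area of R_i. The other two have bounded sums. So the number of omitted indices has a bound M independent of N and of the θ_i.

For a remaining index, consider Δ for the line γ_i and the broken line Γ_{i+1}. By (2.2), its value at their initial points is at most φ(θ_{i+1}) − φ(θ_i). Move the two points forward in three steps.

1. Bring both points to the abscissa α_i. Lemma 3.3(a) applies with d ≤ C(θ_{i+1} − θ_i), and |δ(α_i)| has the same bound.
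2. Move both points to the abscissa min(β_i, τ_i, τ̃_{i+1}), using Lemma 3.3(b). There |δ| ≤ Cd_i. In case (A) the points now coincide, so Δ = 0 and we stop.
3. In case (B), bring the unfinished trajectory to its end, using Lemma 3.3(a) with d ≤ Cd_i. Both points now lie on the terminal piece, and J = l at both. By (1.2), Δ = o(1)d_i as η → 0, uniformly, because l and z⁺ are C¹ over the compact interval I⁺.

For sufficiently small η the quadratic terms are absorbed, and we obtain

$$\varphi(\theta_i)-\varphi(\theta_{i+1})\le\varepsilon(\theta_{i+1}-\theta_i)+\varepsilon d_i+2\iint_{R_i}\psi .$$

Summation gives (4.1). ∎

LEMMA 4.2. *Let A be a subset of the closure of P↑, or of the closure of P↓, on which φ is strictly decreasing. Then φ(A) has measure zero.*

Proof. For ρ > 0, take a maximal subset of φ(A) whose points are more than ρ apart. If it has N points, the outer measure of φ(A) is at most 2ρN. By continuity, the corresponding points of A can be replaced by θ₁ < … < θ_N in P↑ (respectively P↓) with φ(θ_i) − φ(θ_{i+1}) > ρ. Lemma 4.1 gives (N − 1 − M)ρ ≤ Cε. So the outer measure is at most 2Cε + 2ρ(M+1). Let ρ → 0, and then ε → 0. ∎

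## 5. The Hilbert integral

THEOREM 5.1 (main theorem). *Let n = 2, assume H1–H3, and let a synchronized family be given. Let ξ : [a,b] → D∖S be a C¹ curve with ξ′ ≠ 0 along which J is continuous. Suppose that a vector y(θ) ∈ Y(ξ(θ)) is chosen for all but countably many θ. If yξ′ ≤ g₀ wherever y is defined, with g₀ real-valued and integrable, then*

$$J(\xi(a))-J(\xi(b))\le\int_a^b g_0(\theta)\,d\theta. \tag{5.1}$$

*If yξ′ is itself integrable, then*

$$\int_\xi y\,dx=J(\xi(a))-J(\xi(b)). \tag{5.2}$$

Proof. By the Vitali–Carathéodory theorem [15, Ch. 2], there is a lower semicontinuous g > g₀ whose integral is arbitrarily close to that of g₀. It suffices to show that the function φ of Section 2 is nondecreasing. Then (5.1) follows, and (5.2) follows by applying (5.1) to both orientations of ξ.

Let W be the set of points of (a,b) having no neighbourhood on which φ is nondecreasing. This set is relatively closed. Since φ is continuous, it has no isolated points. Suppose that it is not empty.

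All but countably many θ are parameters of test lines, and countably many of the neighbourhoods from Lemma 2.1 cover all test lines. By Baire's theorem in W, there are one such neighbourhood 𝒩 and an open interval Θ′ ⊂ Θ meeting W such that every point of W ∩ Θ′ is a limit of parameters of lines of 𝒩. Choose a′ < b′ in Θ′ with φ(a′) > φ(b′), and form the sets P↑ and P↓ for [a′,b′].

Suppose first that s increases with θ. For μ ∈ (φ(b′),φ(a′)), let θ_μ be the last point of [a′,b′] at which φ = μ. Then φ < μ on (θ_μ,b′], so θ_μ ∈ W ∩ (a′,b′). Take lines of 𝒩 with parameters θ_j → θ_μ. Let ξ(θ_j′) be the last point at which the j-th line meets the lifted arc ξ([a′,b′]). After that point the line stays on one side of the arc, so θ_j′ ∈ P↑ ∪ P↓.

We have θ_j′ ≥ θ_j, and (2.1) gives φ(θ_j′) ≥ φ(θ_j). Every limit point θ′ of the θ_j′ therefore satisfies θ′ ≥ θ_μ and φ(θ′) ≥ μ. Hence θ′ = θ_μ.

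If s decreases with θ, let θ_μ be the first point of [a′,b′] at which φ = μ. Then φ > μ on [a′,θ_μ), so again θ_μ ∈ W. Now θ_j′ ≤ θ_j and φ(θ_j′) ≤ φ(θ_j), and again θ_j′ → θ_μ.

In either case all the points θ_μ lie in the closure of P↑ ∪ P↓, and φ is strictly decreasing on the set of these points. By Lemma 4.2 their image has measure zero. But this image is the interval (φ(b′),φ(a′)). The contradiction shows that W is empty, so φ is nondecreasing. ∎

Under a boundedness assumption we also get exactness along all rectifiable curves, as in [16] and [18].

COROLLARY 5.2. *Let n = 2 and assume H1–H3. Suppose that J is continuous on G and that Y has a locally bounded selection on G. Then J is locally Lipschitz on G. Moreover, (5.2) holds for every rectifiable curve in G, parametrized by arc length, and every selection for which yξ′ is measurable.*

Proof. Applying (5.1) to short segments, with a constant g₀, gives the Lipschitz property. Up to a null set, the parameter interval is a countable union of compact sets A on each of which yξ′ is bounded and ξ agrees, together with its derivative, with a C¹ curve [5, 3.1.16]. Near a point of A, apply (5.1) to all short arcs of that C¹ curve, in both orientations. Use the given selection on A, and off A use the bounded selection with a constant majorant. Differentiation gives (J∘ξ)′ = −yξ′ a.e. on A. Since J∘ξ is Lipschitz, (5.2) follows. ∎

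## 6. The sufficient condition for a minimum

THEOREM 6.1. *Let n = 2 and assume H1–H3. Let a synchronized family be given such that J is continuous on D and E ∩ G has σ-finite one-dimensional Hausdorff measure.*

(a) *We have J(x(0)) ≤ I(x,u) for every admissible pair whose end points lie in D and which lies in G for 0 < t < T.*

(b) *If every admissible trajectory lies in D, and D∖S is contained in the closure of G, then every member of the family is globally optimal.*

Proof. We first show that

$$J(x(t_0))\le J(x(t_1))+\int_{t_0}^{t_1}f^0(x,u)\,dt \tag{6.1}$$

for every compact arc of a trajectory contained in G.

Let the control be a constant w. Near a point where f(·,w) ≠ 0, straighten this field by a C¹ change of coordinates. A plane set of σ-finite length meets almost every line of a given direction in a countable set [9, Ch. 7]. So almost every integral arc meets E countably often. On such an arc, yẋ ≤ f⁰(x,w) for every y ∈ Y(x), and (5.1) gives (6.1). By continuity, (6.1) holds on all nonstationary integral arcs.

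If f(x,w) = 0 and x ∉ E, the maximum condition gives f⁰(x,w) ≥ 0, which is (6.1). The stationary points in E form a set with empty interior, so (6.1) holds there too, by continuous dependence on the initial point.

Thus (6.1) holds for piecewise constant controls. These approximate any measurable control in measure, and the trajectories and costs converge. Since G is open, (6.1) holds in general. Letting t₀ → 0 and t₁ → T proves (a).

For (b), take any admissible pair and t₁ < T. Choose points of G tending to x(t₁), and from them solve the state equation backwards with the same control. Eventually these trajectories avoid S on [0,t₁]. Each of their points has a neighbourhood which this control steers into G without meeting S, and from G the target can be reached. That neighbourhood therefore lies in D, so these trajectories lie in G. Apply (6.1) to them, pass to the limit, and let t₁ → T. ∎

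COROLLARY 6.2. *Consider the problem*

$$\text{minimize}\quad l(z(1))+\int_{t_0}^1L(t,z,u)\,dt,\qquad \dot z=F(t,z,u),\quad z\in\mathbb R,\quad u\in U,$$

*with given z(t₀) and free right end. Let U be compact and l of class C¹. Let F, L and their first derivatives in (t,z) be continuous, with |F| ≤ C(1+|z|). Then a synchronized family of Pontryagin extremals covering [0,1] × ℝ consists of optimal pairs if and only if its cost J is continuous.*

Proof. Take x = (t,z), f = (1,F) and S = {1} × ℝ. Hypotheses H1–H3 hold. Extremals with a free end are normal. They are lines of flight, the additional conjugate variable being minus the maximized Hamiltonian. So Theorem 6.1(a) gives sufficiency. Conversely, if the family is optimal, then J is the value function, which is continuous under these assumptions. ∎

## 7. A field in space which is not optimal

The notation of this section is independent of Sections 2–5.

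THEOREM 7.1. *There is a free-endpoint Bolza problem on [0,1], with state x ∈ ℝ², C^∞ data and a closed ball as control set, together with a feedback control, such that:*

(a) *the feedback is continuous on [0,1] × ℝ² and C^∞ except at (t,x) = (1,0);*

(b) *exactly one closed-loop trajectory starts at each point with t < 1, and it is a line of flight;*

(c) *the cost J of this synchronized family is continuous on [0,1] × ℝ²;*

(d) *J is strictly greater than the value function on a nonempty open set.*

*With the time as a coordinate, H1–H3 hold and E is empty. Thus Theorem 6.1(a) is false for n = 3.*

Proof. **Step 1: a stretching map of the plane.** We recall Plykin's construction in the form needed here (compare [8, §17.2]). The matrix

$$A=\begin{pmatrix}5&2\\2&1\end{pmatrix}$$

acts on ℝ²/ℤ², fixes the four half-periods, and has eigenvalues λ = 3 + 2√2 and 1/λ. Let (a,r) be local orthonormal coordinates along the expanding and contracting directions, and put α = da.

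Near each half-period, taken as the origin, consider the field κ(a²+r²) r ∂_r. Here κ ≥ 0 is smooth, nonincreasing, equal to 1 near 0, and has small support. Let g be the flow of these fields at time log 2λ, followed by A. Since ∂_r(κr) ≤ 1, in the coordinates (a,r) we have

$$Dg=\begin{pmatrix}\lambda&0\\ *&d\end{pmatrix},\qquad0<d\le2. \tag{7.1}$$

Near each half-period, g(a,r) = (λa,2r). Hence g maps the complement of four small open discs about these points into its own interior. Also, g commutes with multiplication by −1.

The quotient of that complement by ±1 is a sphere with four holes. Identify it with a closed plane disc with three holes, Ω. We obtain an orientation-preserving embedding g : Ω → int Ω and a nonvanishing form α, defined up to sign, with g*α = ±λα. Each inner boundary circle is mapped onto a smooth Jordan curve enclosing the same hole and no other. By the smooth Schoenflies theorem, g extends to an embedding of the whole disc. Such an embedding is the restriction of the final map of a compactly supported smooth isotopy of the plane [7, Ch. 8].

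Take this isotopy g_s, 0 ≤ s ≤ 1, stationary near its ends, and continue it by g_{s+1} = g_s∘g₁. Its velocity field V(s,X) is smooth, 1-periodic in s, and compactly supported in X.

Put α_s = λˢ(g_s)_*α. Because g*α = ±λα, this form is well defined up to sign on the open set

$$\{(s \bmod 1,\,g_s(X)) : s>0,\ X\in\operatorname{int}\Omega\}.$$

That set contains the compact set obtained by taking s ≥ 2 and X ∈ Ω. Near this compact set, let m = |α_s|², and let Π be the orthogonal projection onto ker α_s. Extend m and Π smoothly and periodically, so that m > 0 everywhere, and m = 1, Π = 0 for large X.

**Step 2: the problem.** For t < 1 put

$$s=\frac2{1-t},\qquad R=(1-t)^3,\qquad\varepsilon=\lambda^{-s/3}.$$

Let χ be a smooth compactly supported function equal to 1 on a ball containing Ω and the supports of all V(s,·). Define

$$b(t,x)=\chi(x/R)\,\dot R\,x/R+R\,\dot s\,V(s,x/R).$$

For t ≥ 1 put b = 0 and ε = 0. For 0 ≤ t < 1 we have |b| ≤ C(1−t), and b vanishes when |x| ≥ CR. So b is continuous, and smooth except at (1,0). For X ∈ Ω the curve x = Rg_s(X) solves ẋ = b.

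Consider the problem

$$\dot x=v+\varepsilon\,\Pi(s,x/R)\,w,\qquad I=\frac12\int_{t_0}^1\varepsilon\,m(s,x/R)\,|v-b(t,x)|^2\,dt,$$

with (v,w) in a large closed ball of ℝ⁴. As t → 1, every derivative of b, m(s,x/R) and Π(s,x/R) grows at most like a power of s, whereas ε and its derivatives decay exponentially in s. Hence the data are C^∞ across t = 1. The control v = b, w = 0 shows that the value function is zero.

**Step 3: the feedback.** In the standard coordinates (θ₁,θ₂) of the torus, the annulus 1/8 < θ₂ < 3/8 embeds in int Ω. We fix the sign of α on it. Let β(θ₂) ≥ 0 be a nonzero smooth function with compact support in the annulus. Let e be the constant multiple of ∂/∂θ₁ with α(e) = 1, and put e_s = λ^{−s}(g_s)_*e. Then α_s(e_s) = 1.

The fields e_s, s ≥ 0, are uniformly bounded. Indeed, by (7.1), on the torus λ^{−j}Dg^j e = (1,n_j), where |n_{j+1}| ≤ (C + 2|n_j|)/λ and λ > 2.

At a point x = Rg_s(X) with X in the annulus, put c = β(X) and

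$$v=b+\frac{c\,\varepsilon^2}{R}\,\frac{\alpha_s}{|\alpha_s|^2},\qquad w=\frac{c\,\varepsilon}{R}\,e_s, \tag{7.2}$$

identifying covectors with vectors. Elsewhere put v = b and w = 0. This feedback is bounded and smooth for t < 1, vanishes for |x| ≥ CR, and tends uniformly to zero as t → 1. This proves (a), and also the existence and uniqueness of the trajectories.

Since α_s/|α_s|² + Πe_s = e_s, the closed-loop equation in the moving annulus is ẋ = b + cε²R⁻¹e_s. In the variable X it reads

$$\dot X=c\,\mu(t)\,e,\qquad\mu=\varepsilon^5/R^2 .$$

Thus θ₂ and c are constant along a trajectory, and the running cost is c²μ/2. Consequently

$$J(t,x)=\tfrac12\,\beta(X)^2\int_t^1\mu(\tau)\,d\tau$$

in the moving annulus, and J = 0 elsewhere. This proves (c) and (d).

**Step 4: the maximum principle.** The trajectories with v = b and w = 0 are lines of flight with y = 0. Take a trajectory with c > 0, and keep this number c fixed. Near any of its points with t < 1, define

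$$\Phi(t,x)=c\,a\big(g_s^{-1}(x/R)\big)-\tfrac12c^2\int_0^t\mu(\tau)\,d\tau .$$

Its differential does not depend on the local choice of a:

$$\Phi_x=c\,\varepsilon^3R^{-1}\alpha_s,\qquad\Phi_t=-\Phi_x\,b-\tfrac12c^2\mu .$$

Since α_sΠ = 0, for all nearby (t,x) and all controls we have

$$H\big((t,x),d\Phi,(v,w)\big)=-\frac12\,\varepsilon\,|\alpha_s|^2\,\Big|v-b-\frac{c\,\varepsilon^2}{R}\frac{\alpha_s}{|\alpha_s|^2}\Big|^2\le0 .$$

By (7.2), equality holds along the trajectory. This is the maximum condition for y = dΦ. With the control frozen, the left side attains its maximum in (t,x) on the trajectory, and the vanishing of its derivative there is the adjoint equation in (1.1).

Finally, y → 0 as t → 1, and the adjoint equation has bounded coefficients. So y is absolutely continuous up to t = 1 and satisfies (1.2). This proves (b). ∎

## 8. Conclusions

1. For planar problems satisfying H1–H3, continuity of J replaces the sprays, descriptive mappings, chains and repairable decompositions of [16] and [18] in the sufficient condition. It also replaces the differentiability of the family required in [13]. This applies in particular to Young's least-time problem in the plane, since f⁰ = 1 implies H3.

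2. The dimension is sharp for least-time problems as well. In Theorem 7.1, divide the velocity of (t,x) by 1 + f⁰. The time needed to reach the plane t = 1 becomes 1 − t₀ + I. With the conjugate vector y + dt, the new Hamiltonian is H/(1+f⁰). So the reparametrized trajectories are again lines of flight with continuous cost, and the family is not optimal. Adding constant coordinates gives counterexamples for every n ≥ 3.

3. Three cases are not covered. The first is that of data which are only Lipschitz in x. The second is that of families in which the points reached by no normal extremal form a set of non-σ-finite length. The third is that of problems violating H3, such as Fuller's problem at the origin. Theorem 6.1 therefore does not contain the planar case of [13] or [16] in full.

## References

[1] G. Alberti, S. Bianchini, L. Caravenna, *Eulerian, Lagrangian and Broad continuous solutions to a balance law with non convex flux I*, arXiv:1512.04863.

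[2] M.-C. Arnaud, J. Féjoz, *Invariant submanifolds of conformal symplectic dynamics*, arXiv:2110.05062.

[3] V. G. Boltyanskii, *Sufficient conditions for optimality and the justification of the dynamic programming method*, SIAM J. Control 4 (1966), 326–361.

[4] U. Boscain, B. Piccoli, *Optimal Syntheses for Control Systems on 2-D Manifolds*, Springer, Berlin, 2004.

[5] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[6] M. Garavello, *Verification theorems for Hamilton–Jacobi–Bellman equations*, arXiv:math/0109034.

[7] M. W. Hirsch, *Differential Topology*, Springer, New York, 1976.

[8] A. Katok, B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge Univ. Press, 1995.

[9] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge Univ. Press, 1995.

[10] A. Miele, *Extremization of linear integrals by Green's theorem*, in: Optimization Techniques (G. Leitmann, ed.), Academic Press, New York, 1962.

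[11] A. Nowakowski, *Field theories in the modern calculus of variations*, Trans. Amer. Math. Soc. 309 (1988), 725–752.

[12] B. Piccoli, *Regular time-optimal syntheses for smooth planar systems*, Rend. Sem. Mat. Univ. Padova 95 (1996), 59–79.

[13] B. Piccoli, H. J. Sussmann, *Regular synthesis and sufficiency conditions for optimality*, SIAM J. Control Optim. 39 (2000), 359–410.

[14] R. V. Plykin, *Sources and sinks of A-diffeomorphisms of surfaces*, Mat. Sb. 94 (1974), 243–264.

[15] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York, 1987.

[16] E. Susłowska, *The Weierstrass-type condition for a minimum in a Bolza optimal control problem*, Demonstratio Math. 30, No 3 (1997).

[17] H. J. Sussmann, *Regular synthesis for time-optimal control of single-input real analytic systems in the plane*, SIAM J. Control Optim. 25 (1987), 1145–1162.

[18] L. C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory*, Saunders, Philadelphia, 1969.
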